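\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Statistics of transmission zeros for chaotic wave systems with and without time-reversal invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transmission zeros of a cavity with two leads of $M$ channels each are the complex energies at which the off-diagonal block of the Wigner $K$-matrix is singular. In the circular-ensemble model with ideal leads we find their exact joint density for every $M$ and every matrix size. In the Heidelberg model with fixed $M$ and Gaussian, possibly correlated, channel vectors we prove that in the bulk they converge to an explicit point process, which is Pfaffian for the GOE and determinantal for the GUE. For the GOE with uncorrelated leads the fraction of real zeros tends to $(2M)!!/(2M+1)!!$, which is $2/3$ for a single off-diagonal entry.
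\end{abstract}

\section{Introduction}

In the Heidelberg approach to chaotic scattering \cite{VWZ,FS26} a closed cavity is represented by an $N\times N$ random matrix $H$. It is real symmetric when time-reversal invariance is preserved ($\beta=1$) and complex Hermitian when it is broken ($\beta=2$). We attach two leads $a$ and $b$ with $M$ channels each, through an $N\times 2M$ coupling matrix $W=(W_a,W_b)$. The reaction and scattering matrices are
\begin{equation}\label{K}
K(E)=W^\dagger (E-H)^{-1}W,\qquad S(E)=\frac{1-iK}{1+iK}.
\end{equation}
Uniform absorption corresponds to a complex energy $E=\lambda+i\alpha/N$.

Transmission is carried by the off-diagonal block $K_{ab}$. Building on \cite{RFW,FN}, Belga Fedeli and Fyodorov \cite{BF} studied an off-diagonal entry at one complex energy. They obtained its density for $\beta=2$, and the separate laws of its real and imaginary parts for $\beta=1$. Reflection eigenvalues at one complex energy were treated in \cite{Gra}. An experiment, however, records $K_{ab}$ as a function of frequency. This function is rational, and the statistics of its poles are classical. What remains is to understand its zeros. By Jacobi's identity for complementary minors,
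\begin{equation}\label{T}
\det S_{ab}=\frac{(-2i)^M\,\mathcal T(E)}{\det(E-H+iWW^\dagger)},\qquad \mathcal T(E)=\det(E-H)\det K_{ab}(E).
\end{equation}
The $N-M$ roots of the polynomial $\mathcal T$ are the \emph{transmission zeros}. Those in the upper half-plane are the values of frequency and absorption at which some incoming wave is not transmitted at all.

These zeros govern the phase of transfer functions in structural and room acoustics \cite{Lyon,TLK} and the phase lapses of quantum dots \cite{Lee}. They have also been studied in random media and microwave networks \cite{KG,CA}. For $\beta=1$ they are real or come in conjugate pairs. For $M=1$, two neighbouring poles whose residues have equal signs enclose a real zero \cite{Lyon}, so with independent channels at least about half of the zeros are real. This argument does not give the true fraction, and to our knowledge the joint law of the zeros has not been found.

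The closest earlier results concern non-Hermitian perturbations of the Gaussian ensembles. Fyodorov and Khoruzhenko \cite{FK} derived determinantal correlations for GUE resonances, and perturbations of indefinite sign were considered in \cite{FSK,OF}. Our limiting kernel for $\beta=2$ is of their form. For the GOE with a real antisymmetric perturbation, the mean density was computed by supersymmetry, in \cite{Ef} for a Gaussian perturbation of full rank and, as reviewed in \cite{FS03}, for finite rank. The latter result is the nearest antecedent of the one-point formulas (\ref{dens}) below. Pfaffian correlations are known for the full-rank Gaussian perturbation \cite{FNa} and for pencils of real Gaussian matrices \cite{FM}; see also \cite{EKS}.

The goal of this paper is the complete statistics of the transmission zeros, above all for $\beta=1$. We show that in the circular model they are exactly the roots of $\det(T-\zeta\bar T)$, where $T$ is a truncated Haar unitary matrix. We solve this pencil for every bi-unitarily invariant $T$, and then transfer the solution to the model (\ref{K}), allowing correlated channels as in \cite{BF}. The simpler case $\beta=2$ is presented first.

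\section{Discussion of the main results}

\subsection{The two models}

\subsubsection{The Heidelberg model.}
The rows of $W$ are i.i.d.\ centred Gaussian vectors, real for $\beta=1$ and circular complex for $\beta=2$, and independent of $H$. The number $M$ and the matrix $C=\langle W^\dagger W\rangle>0$ are fixed. Let $\mu_1,\dots,\mu_M\in[0,1)$ be the singular values of $C_{aa}^{-1/2}C_{ab}C_{bb}^{-1/2}$. They vanish for uncorrelated leads.

Fix a real energy $\lambda$ and a level density $\rho>0$. In terms of the eigenvalues $\lambda_n$ of $H$ put
\[
z=\pi\rho N(E-\lambda),\qquad x_n=\pi\rho N(\lambda_n-\lambda),\qquad m_N(z)=\sum_n(z-x_n)^{-1}.
\]
We use only two properties of $H$ as $N\to\infty$.
\begin{itemize}
\item[(H1)] The points $x_n$ converge in law to the bulk (sine) process of index $\beta$ and density $1/\pi$.
\item[(H2)] For some real $\kappa$ and every $\epsilon>0$,
\[
\lim_{Y\to\infty}\limsup_{N\to\infty}\mathbb P\big(|m_N(iY)-\kappa+i|>\epsilon\big)=0 .
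\]
\end{itemize}
These are bulk universality and the local law on the scale $1/N$. For the GOE and GUE with limiting spectrum $[-2,2]$ they hold at every $|\lambda|<2$, with $\rho=\sqrt{4-\lambda^2}/2\pi$ and $\kappa=\lambda/\sqrt{4-\lambda^2}$; see Appendix B. Convergence of point processes refers to the vague topology.

The answer depends only on the numbers
\begin{equation}\label{tau}
\tau_c=\Big(\frac{1-\mu_c^2}{1+\kappa^2\mu_c^2}\Big)^{1/2}\in(0,1],\qquad c=1,\dots,M.
\end{equation}
With independent standard exponential variables $\mathsf e_c,\mathsf e_c'$ define
\begin{equation}\label{eta}
\eta=\frac12\sum_{c=1}^M\tau_c(\mathsf e_c-\mathsf e_c'),\qquad \Phi(u)=\prod_{c=1}^M(1-\tau_c^2u^2).
\end{equation}
Then $\langle e^{2u\eta}\rangle=1/\Phi(u)$ for $|u|\max_c\tau_c<1$. Let $\psi$ be the density of $\eta$, and let $\Psi(y)=\mathbb P(|\eta|>y)$. For $M=1$ and uncorrelated leads, $\Phi(u)=1-u^2$, $\psi(y)=e^{-2|y|}$ and $\Psi(y)=e^{-2y}$.

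\subsubsection{The circular model.}
Here the cavity is a unitary map with ideal leads, as in \cite{FS00}. Let $\cU$ be a COE ($\beta=1$) or CUE ($\beta=2$) matrix of size $N+2M$. Split its indices into $N$ internal ones, labelled $0$, and the external ones $e=(a,b)$. At quasi-energy $\theta$, with $\zeta=e^{i\theta}$, set
\begin{equation}\label{circ}
S=\cU_{ee}+\zeta\,\cU_{e0}(1-\zeta\,\cU_{00})^{-1}\cU_{0e},\qquad
\mathcal T(\zeta)=\det(1-\zeta\,\cU_{00})\det S_{ab}.
\end{equation}
The transmission zeros are the roots $\zeta_j=e^{i\theta_j}$, $j=1,\dots,N$, of $\mathcal T$. We take $\Re\theta_j\in[-\pi,\pi)$ and write
\[
\Delta(\theta)=\prod_{l<j}2\sin\frac{\theta_j-\theta_l}{2},\qquad
I_N=\Big\{-\frac{N-1}2,-\frac{N-3}2,\dots,\frac{N-1}2\Big\}.
\]
The symbols $\eta_N,\Phi_N,\psi_N,\Psi_N$ denote the objects defined above with $\tau_c$ replaced by $1/\nu_c$, where
\begin{equation}\label{nu}
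\nu_c=\frac{N-1}{2}+c .
\end{equation}
The \emph{finite version} of a kernel is obtained by making this replacement and changing $\int_{-1}^1du$ to $\sum_{u\in I_N}$.

\subsection{Systems with broken time-reversal invariance}

Define
\begin{equation}\label{K2}
\mathcal K_2(z,z')=\frac{\sqrt{\psi(\Im z)\psi(\Im z')}}{2\pi}\int_{-1}^1\Phi(u)\,e^{iu(z-\bar z')}\,du .
\end{equation}

\begin{proposition}\label{P1}
Let $\beta=2$.

(i) In the circular model, for all $N,M\ge1$, the transmission zeros have the joint density
\begin{equation}\label{j2}
\frac{\prod_{k\in I_N}\Phi_N(k)}{N!\,(2\pi)^N}\;|\Delta(\theta)|^2\prod_{j=1}^N\psi_N(\Im\theta_j).
\end{equation}
They form a determinantal process whose kernel is the finite version of (\ref{K2}).

(ii) In the Heidelberg model, under (H1) and (H2), the transmission zeros in the variable $z$ converge in law to the determinantal process with kernel (\ref{K2}) and parameters (\ref{tau}).
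\end{proposition}

\subsection{Systems with preserved time-reversal invariance}

We represent a conjugate pair by its member in the upper half-plane. Correlation functions are taken with respect to length for real points and area for complex points. Put
\begin{equation}\label{chi}
\chi_u(x)=e^{iux}\begin{pmatrix}1\\ i/u\end{pmatrix}\ \ (x\in\mathbb R),\qquad
\chi_u(z)=\sqrt{\Psi(\Im z)}\begin{pmatrix}e^{iuz}\\ ie^{iu\bar z}\end{pmatrix}\ \ (\Im z>0).
\end{equation}
Let $\mathcal E(z,z')=\operatorname{diag}\big(0,\frac12\sgn(z-z')\big)$ if both points are real, and $\mathcal E=0$ otherwise. Define the $2\times2$ kernel
\begin{equation}\label{K1}
\mathcal K_1(z,z')=\frac1{2\pi i}\int_{-1}^1u\,\Phi(u)\,\chi_{-u}(z)\chi_u(z')^T\,du+\mathcal E(z,z'),
\end{equation}
with a principal value at $u=0$. The following is our main result.

\begin{proposition}\label{P2}
Let $\beta=1$.

(i) In the circular model, for all $N,M\ge1$, the unordered configurations of $L$ real zeros and $Q$ pairs $x_q\pm iy_q$, with $y_q>0$ and $L+2Q=N$, have probability density
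\begin{equation}\label{j1}
C_N\prod_{0<k\in I_N}\Phi_N(k)\;\cdot\;2^Q\,|\Delta(\theta)|\prod_{q=1}^Q\Psi_N(y_q),\qquad
C_N=\frac{N!\;\Gamma(3/2)^N}{(2\pi)^N\,\Gamma(1+N/2)}.
\end{equation}
Here $\Delta$ involves all $N$ zeros. For even $N$ the process is Pfaffian, and its kernel is the finite version of (\ref{K1}).

(ii) In the Heidelberg model, under (H1) and (H2), the real and the non-real transmission zeros in the variable $z$ converge jointly in law to the process with correlation functions
\[
R_n(z_1,\dots,z_n)=\Pf\big[\mathcal K_1(z_j,z_l)\big]_{j,l=1}^n
\]
and parameters (\ref{tau}).
\end{proposition}

In particular, the limiting densities of real and complex zeros are
\begin{equation}\label{dens}
R_1(x)=\frac1\pi\int_0^1\Phi(u)\,du,\qquad
R_1(x+iy)=\frac{\Psi(y)}\pi\int_0^1u\,\Phi(u)\sinh(2uy)\,du .
\end{equation}
The identity
\begin{equation}\label{sinh}
2u\int_0^\infty\Psi(y)\sinh(2uy)\,dy=\langle\cosh 2u\eta\rangle-1=\frac1{\Phi(u)}-1
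\end{equation}
shows that the total number of zeros per unit length is $1/\pi$, that is, one per level. This allows us to pass from the local result to a global one.

\begin{proposition}\label{P3}
Let $H$ be a GOE matrix, and let $\Phi_\lambda$ be the function (\ref{eta}) at energy $\lambda$. As $N\to\infty$, the fraction of transmission zeros that are real converges in probability to $\int_{-2}^2\rho(\lambda)\int_0^1\Phi_\lambda(u)\,du\,d\lambda$. If $C_{ab}=0$, then for any coupling strengths the limit is
\[
\int_0^1(1-u^2)^M\,du=\frac{(2M)!!}{(2M+1)!!}=\frac23,\ \frac8{15},\ \frac{16}{35},\ \dots
\]
\end{proposition}

\noindent{\bf Note 1.} In the circular model the imaginary parts of the zeros are, as a multiset, built from independent variables (Sec.~\ref{corr}). This parallels results of \cite{Kos,FM} for Gaussian matrices. For $\beta=2$ they are distributed as $\{Y_k\}_{k\in I_N}$, where the $Y_k$ are independent with densities $\Phi_N(k)e^{2ky}\psi_N(y)$. For $\beta=1$ and even $N$ they are distributed as $\{\pm Y_k\}_{0<k\in I_N}$, where the $Y_k\ge0$ are independent with laws
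\begin{equation}\label{Yk}
\Phi_N(k)\big[\delta_0(dy)+2k\sinh(2ky)\Psi_N(y)\,dy\big].
\end{equation}
For $M=1$ and even $N$ the mean number of real zeros is therefore $2N(N+2)/(3N+3)$.

\medskip\noindent{\bf Note 2.} Note 1 gives the law of the accumulated transmission phase at any absorption. Put $\Im\theta=2\tilde\alpha/N>0$, which corresponds to $\tilde\alpha=\pi\rho\alpha$, and let $\Re\theta$ run over a period. Since $S$ has no poles in $|\zeta|<1$, the winding number of $\det S_{ab}$ equals $\#\{k:Y_k>2\tilde\alpha/N\}$. This is a sum of independent Bernoulli variables. For $M=1$ it is asymptotically Gaussian, with mean $\sim\frac N2\int q\,du$ and variance $\sim\frac N2\int q(1-q)\,du$, where
\[
q(u)=\begin{cases}\frac12(1+u)\,e^{-2\tilde\alpha(1-u)},& -1<u<1\quad(\beta=2),\\[2pt]
u\,e^{-2\tilde\alpha}\,(\sinh2\tilde\alpha u+u\cosh2\tilde\alpha u),& \phantom{-}0<u<1\quad(\beta=1).\end{cases}
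\]
As $\tilde\alpha\to0$, the winding per level tends to $1/2$ for $\beta=2$ and to $1/6$ for $\beta=1$. As a check, for $\beta=2$ it equals $1/(4\tilde\alpha)-(1-e^{-4\tilde\alpha})/(16\tilde\alpha^2)$. This agrees with $-\frac12\partial_{\tilde\alpha}\langle\log|K_{ab}|\rangle$ computed from Proposition 1 of \cite{BF}, as Jensen's formula suggests.

\medskip\noindent{\bf Note 3.} For $M=1$ and in the variables $\zeta_j$, the density (\ref{j2}) is proportional to $\prod_{l<j}|\zeta_j-\zeta_l|^2\prod_j\max(1,|\zeta_j|)^{-2N-2}$. This is the law of the roots of a polynomial chosen uniformly among complex polynomials of degree $N$ and Mahler measure at most one \cite{CV,SY}.

\section{Derivations of the main results}

\subsection{Reduction to a matrix pencil}\label{red}

\begin{lemma}\label{L1}
The transmission zeros of the circular model are distributed as the roots of $\det(g_--\zeta g_+)$. Here $g_-$ is the $N\times N$ corner of a Haar matrix in $U(N+M)$. For $\beta=2$ the matrix $g_+$ is an independent copy of $g_-$, and for $\beta=1$ it is $\bar g_-$.
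\end{lemma}

\noindent\emph{Proof.} Write $\cU=V'^\dagger V$, where $V$ is Haar in $U(N+2M)$ and $V'$ is an independent copy ($\beta=2$) or $\bar V$ ($\beta=1$). Split the columns as $V=(V_0,V_a,V_b)$, and likewise for $V'$. Multiplying the square matrix $(V_0'-\zeta V_0,\;V_b,\;V_b')$ by $V'^\dagger$ shows that its determinant is a non-zero constant times
\[
\det\begin{pmatrix}1-\zeta\,\cU_{00}&\cU_{0b}\\-\zeta\,\cU_{a0}&\cU_{ab}\end{pmatrix}=\mathcal T(\zeta).
\]
The $2M$ columns of $(V_b,V_b')$ are almost surely linearly independent. Let $\Pi$ be an orthonormal basis of their orthogonal complement, chosen as a function of $(V_b,V'_b)$. For $\beta=1$ the complement is invariant under conjugation, and we take $\Pi$ real. The same determinant is then a non-zero constant times $\det(\Pi^\dagger V_0'-\zeta\,\Pi^\dagger V_0)$.

Given $(V_b,V_b')$, the matrix $V_0$ is a uniform orthonormal $N$-frame in $V_b^\perp$. This space has dimension $N+M$ and contains the columns of $\Pi$. Hence $g_+=\Pi^\dagger V_0$ is a corner of the stated kind. The matrix $g_-=\Pi^\dagger V_0'$ is an independent copy of it for $\beta=2$, and its conjugate for $\beta=1$. \hfill$\square$

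\medskip
For an invertible matrix $g$ let $r_j(g)>0$ be the diagonal entries of the triangular factor in its QR decomposition. Put $k_j=j-(N+1)/2$ and
\[
\Lambda(g)=\prod_{l<j}\frac{r_j}{r_l}=\prod_j r_j^{2k_j}.
\]
A random matrix is \emph{bi-invariant} if its law is unchanged by left and right multiplication by unitary matrices. If $g,g'$ are independent and bi-invariant, then as random vectors
\begin{equation}\label{mult}
\big(r_j(gg')\big)_j\overset{d}{=}\big(r_j(g)\,r_j(g')\big)_j,\qquad
\big(r_j(g^{-1})\big)_j\overset{d}{=}\big(1/r_{N+1-j}(g)\big)_j .
\end{equation}
For the first identity, absorb the unitary factor of $g'$ into $g$. For the second, apply $g\mapsto J(g^\dagger)^{-1}J$ to the QR decomposition, where $J$ reverses the coordinates, and use $g^\dagger\overset{d}{=}g$.

To cover correlated leads, we allow from now on arbitrary parameters $\nu_c\ge(N+1)/2$ in $\eta_N,\Phi_N,\psi_N,\Psi_N$. We say that a bi-invariant $g$ is \emph{of class $\nu$} if the $r_j^2$ are independent and $r_j^2$ is a product over $c$ of independent $\mathrm{Beta}(\nu_c-k_j,1)$ variables. There are two examples.

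(a) The corner in Lemma \ref{L1} is of class (\ref{nu}). Given the first $j-1$ columns of the Haar matrix, the next is uniform on the unit sphere of a space of dimension $N+M-j+1$. The number $r_j$ is the length of its projection on a subspace of dimension $N-j+1$. So $r_j^2$ has the law $\mathrm{Beta}(N-j+1,M)$, which is that of $\prod_c\mathrm{Beta}(N-j+c,1)$.

(b) Let $g_c$ be independent and bi-invariant, with singular values $s_c,1,\dots,1$, where $s_c^2$ has the law $\mathrm{Beta}(\nu_c-\frac{N-1}2,N)$. Then $g_1\cdots g_M$ is of class $\nu$. Indeed, $g_c^\dagger g_c=1-ww^\dagger$, where $(|w_1|^2,\dots,|w_N|^2,s_c^2)$ is Dirichlet with parameters $(1,\dots,1,\nu_c-\frac{N-1}2)$. Leading minors give $r_1^2\cdots r_j^2=1-\sum_{l\le j}|w_l|^2$. So the $r_j^2(g_c)$ are independent $\mathrm{Beta}(\nu_c-k_j,1)$ variables, and (\ref{mult}) applies.

Weighting a $\mathrm{Beta}(\nu-k,1)$ variable by its $k$-th power gives the law $\mathrm{Beta}(\nu,1)$, with total mass $1-k/\nu$. Hence for $g$ of class $\nu$,
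\begin{equation}\label{tilt}
\langle\Lambda\rangle=\prod_{0<k\in I_N}\Phi_N(k).
\end{equation}
Moreover, under the law weighted by $\Lambda/\langle\Lambda\rangle$ the $r_j$ are i.i.d., and the logarithm of the ratio of two independent such variables has the law of $\eta_N$.

\subsection{Systems with broken time-reversal invariance}\label{b2}

Let $g_\pm$ be independent and of class $\nu$. We need the eigenvalues of the bi-invariant matrix $g_+^{-1}g_-$. Eigenvalue densities of this kind are known \cite{ARRS,KK}. We give a short proof because it is the model for $\beta=1$.

Fix an invertible $P$ and let $U$ be Haar in $U(N)$. Consider the manifold of pairs $(U,F)$, where $F$ is a complete flag preserved by $UP$. Represent $F$ by a unitary $V$, and write the QR decomposition $PV=V_1R$. Then $U=VDV_1^\dagger$ with $D$ diagonal unitary, and $h=V^\dagger UPV=DR$. We give the manifold the measure $dF\,dD$ and compute the Jacobian of $(U,F)\mapsto U$.

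Write $\delta U=V\xi V^\dagger U$ and $\delta V=V\omega$, with $\xi,\omega$ anti-Hermitian and $\omega$ zero on the diagonal. Then $\delta h=(\xi-\omega)h+h\omega$. Let the subscripts $-$ and $0$ denote the strictly lower and the diagonal part. Since $h$ stays triangular,
\[
(\xi_-h)_-=(\omega_-h-h\omega_-)_- .
\]
Up to constants, $dF\,dD=d\omega_-\,d\xi_0$ and $dU=d\xi_-\,d\xi_0$. Both sides of the constraint are triangular linear maps when the entries $(j,l)$ are ordered by $j-l$. With $\zeta_j=h_{jj}$ and $|\zeta_j|=r_j$, the Jacobian is therefore a constant times
\[
\prod_{l<j}\frac{|\zeta_j-\zeta_l|^2}{|\zeta_l|^2}=|\Delta(\theta)|^2\,\Lambda(PV).
\]
The discriminant of $UP$ is real-analytic in $U$, and is non-zero for a suitable $D$. So almost surely there are exactly $N!$ flags.

Apply the area formula and average over $P=g_+^{-1}g_-$. The eigenvalue law is proportional to $|\Delta|^2$ times the following law: the $\Re\theta_j$ are independent and uniform, and $\Im\theta_j=-\log r_j(P)$, weighted by $\Lambda(P)$. By (\ref{mult}) this weight factorizes as $\Lambda(g_-)\Lambda(g_+)$. Under it the $\Im\theta_j$ are i.i.d.\ with density $\psi_N$. This proves (\ref{j2}) up to the constant, which is found in Sec.~\ref{corr}.

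\subsection{Systems with preserved time-reversal invariance}\label{b1}

\begin{lemma}\label{L2}
Let $g$ be any bi-invariant, almost surely invertible $N\times N$ matrix, and put $\eta_q=\log(r_{2q-1}/r_{2q})$. The density of the configurations of $L$ real roots and $Q$ pairs $x_q\pm iy_q$ of $\det(g-e^{i\theta}\bar g)$ is
\begin{equation}\label{gen}
C_N\,2^Q\,|\Delta(\theta)|\;\Big\langle\Lambda(g)\prod_{q=1}^Q\mathbf 1\{|\eta_q|>y_q\}\Big\rangle .
\end{equation}
\end{lemma}

For $g$ of class $\nu$, (\ref{tilt}) and the sentence following it turn (\ref{gen}) into (\ref{j1}).

\medskip\noindent\emph{Proof. Step 1: real flags.} Split the indices into $Q$ blocks of size two followed by $L$ blocks of size one, and let $n_j$ be the size of block $j$. Call a pair of real flags $(F,F')$ with these block sizes \emph{adapted} if $g$ maps the complexification of $F$ onto that of $F'$. Equivalently, $h=O'^TgO$ is block upper triangular, where the orthogonal matrices $O,O'$ represent the flags. The roots of the pencil are then those of the diagonal pencils $h_j-\zeta\bar h_j$.

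Suppose the roots are distinct. If a subspace and its image under $g$ are both invariant under conjugation, then the subspace is invariant under $\bar g^{-1}g$. Conversely, a subspace invariant under conjugation and under $\bar g^{-1}g$ has a conjugation-invariant image. Conjugation exchanges the eigenlines of $\bar g^{-1}g$ belonging to $\theta$ and $\bar\theta$. So adapted pairs correspond bijectively to the ways of distributing the roots among the blocks so that each block receives a set invariant under $\theta\mapsto\bar\theta$.

\emph{Step 2: the Jacobian.} First take $g=UP$, with $P$ fixed and $U$ Haar. Write $PO=V_1R$. The pair is adapted exactly when $U=O'DV_1^\dagger$ with $D$ block diagonal unitary, and then $h=DR$. The triples $(U,F,F')$ thus form a compact manifold of dimension $N^2$, which we give the measure $dF\,dF'\,dD$. As in Sec.~\ref{b2}, a diagonal $D$ with generic phases shows that the roots are almost surely distinct.

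Write $\delta U=O'\xi O'^TU$, $\delta O=O\omega$ and $\delta O'=O'\omega'$. Now $\omega,\omega'$ are real antisymmetric with zero diagonal blocks. With the subscripts referring to blocks, the constraint is
\[
(\xi_-h)_-=(\omega'_-h-h\omega_-)_- .
\]
Up to constants, the two measures are $d\omega_-\,d\omega'_-\,d\xi_0$ and $d\xi_-\,d\xi_0$. Both sides of the constraint are block triangular maps. Their diagonal parts, for $l<j$, are
\[
\xi_{jl}\mapsto\xi_{jl}h_l,\qquad (\omega'_{jl},\omega_{jl})\mapsto\omega'_{jl}h_l-h_j\omega_{jl}.
\]
The first has real determinant $|\det h_l|^{2n_j}$. Up to a power of two, the second has the same absolute determinant as its complexification
\[
(\omega',\omega)\mapsto(\omega'h_l-h_j\omega,\ \omega'\bar h_l-\bar h_j\omega).
\]
Pass to the variables $\omega'\bar h_l$ and $\bar h_j\omega$, which gives a factor $|\det h_l|^{n_j}|\det h_j|^{n_l}$. Eliminating one variable leaves the Sylvester map $Z\mapsto Z\,\bar h_l^{-1}h_l-h_j\bar h_j^{-1}Z$. Its determinant is $\prod(\zeta-\zeta')$ over the roots $\zeta$ of block $l$ and $\zeta'$ of block $j$. The product of the roots of each block has modulus one, so each $|\zeta-\zeta'|$ may be replaced by $|2\sin\frac12(\theta-\theta')|$.

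Thus the Jacobian is a constant, independent of $P$, times $|\Delta'|\,\Lambda'$. Here $\Delta'$ and
\[
\Lambda'=\prod_{l<j}|\det h_j|^{n_l}\,|\det h_l|^{-n_j}
\]
consist of those factors of $\Delta$ and $\Lambda$ whose two indices lie in different blocks.

Apply the area formula and average over $P=g$. For any function $f\ge0$ of the roots of the blocks we get
\begin{equation}\label{area}
\Big\langle\sum_{\text{adapted pairs}}f\Big\rangle=\mathrm{const}\cdot\big\langle f\,|\Delta'|\,\Lambda'\big\rangle .
\end{equation}
On the right $h_j=D_jR_j$, where the $R_j$ are the diagonal blocks of the triangular factor of $g$ and the $D_j$ are independent Haar matrices. The constant depends only on $N$ and $Q$.

\emph{Step 3: the blocks.} The law of $g$ is invariant under right multiplication by block diagonal unitary matrices. So, given their singular values, the $h_j$ are independent and bi-invariant, and $\Lambda'$ is fixed. A block of size one has a uniform real root. By Appendix A, a block of size two has roots $x\pm\arccos t$. Here $x$ is uniform and independent of $t$, and the conditional density of $t$ is
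\begin{equation}\label{two}
\tfrac12\Big\langle\frac{r_2}{r_1}\,\mathbf 1\Big\{\cosh\log\frac{r_1}{r_2}>|t|\Big\}\Big\rangle,
\end{equation}
where $r_1,r_2$ belong to that block and the average is at fixed singular values. The factors $r_2/r_1$ complete $\Lambda'$ to $\Lambda$. Hence the right side of (\ref{area}) is the integral of $f$ against
\begin{equation}\label{mean}
c_{N,Q}\,|\Delta'|\,\Big\langle\Lambda\prod_q\mathbf 1\{\cosh\eta_q>|t_q|\}\Big\rangle\prod_{q=1}^Qdx_q\,dt_q\prod_{l=1}^Ld\theta_l ,
\end{equation}
where $c_{N,Q}$ does not depend on the law of $g$.

\emph{Step 4: the constant.} The points $(x,t)$ and $(x+\pi,-t)$ give the same roots. For $|t|<1$, the image of $dx\,dt$ is $\frac12|2\sin\frac12(\theta-\theta')|\,d\theta\,d\theta'$ on unordered real pairs. For $|t|=\cosh y>1$, the image is $2\sinh y\,dx\,dy=|2\sin iy|\,dx\,dy$ on conjugate pairs.

Now take $g$ Haar unitary. Then $\Lambda=1$, $\eta_q=0$, and $\bar g^{-1}g=g^Tg$ is a COE matrix, whose unordered eigenphases have density $C_N|\Delta|$ \cite{For}. Comparison with (\ref{mean}) gives $c_{N,Q}=2^QC_N$. For general $g$, restricting (\ref{mean}) to all $|t_q|>1$ gives (\ref{gen}). \hfill$\square$

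\subsection{Correlation functions}\label{corr}

Put $e_k(\theta)=e^{ik\theta}$ for $k\in I_N$. Then $\det[e_k(\theta_j)]$ equals $\Delta(\theta)$ times a constant of modulus one.

For $\beta=2$ the $e_k$ are orthogonal for every weight depending only on $\Im\theta$. For the weight $\psi_N$ their squared norms are $2\pi/\Phi_N(k)$. This gives the constant in (\ref{j2}) and the finite version of (\ref{K2}). Andr\'eief's identity gives $\langle\prod_jf(\Im\theta_j)\rangle=\prod_k\langle f(Y_k)\rangle$, which is the claim of Note 1.

For $\beta=1$ let $N$ be even. List the real zeros in increasing order, followed by $\bar z_1,z_1,\dots,\bar z_Q,z_Q$ with $\Im z_q>0$. Then $|\Delta|=(-i)^Q\Delta$, so (\ref{j1}) is proportional to
\[
(-2i)^Q\det[e_k(\theta_j)]\prod_q\Psi_N(y_q).
\]
We use the following result of \cite{Sin,BS} on densities of this form. It is written there for polynomials, to which the substitution $\tan(\theta/2)$ reduces our case. For bounded $f$ let
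\begin{align*}
\mathsf A_{jk}[f]={}&\iint\sgn(x'-x)\,e_j(x)e_k(x')f(x)f(x')\,dx\,dx'\\
&+2i\int_{\Im z>0}\big(e_j(z)e_k(\bar z)-e_j(\bar z)e_k(z)\big)\Psi_N(\Im z)f(z)\,d^2z .
\end{align*}
Then $\langle\prod f\rangle=\Pf\mathsf A[f]/\Pf\mathsf A[1]$, and the process is Pfaffian with kernel
\[
2\sum_{j,k}(\mathsf A[1]^{-1})_{kj}\,\chi_j(z)\chi_k(z')^T+\mathcal E(z,z').
\]
At complex points $\chi_k$ is as in (\ref{chi}), with $\Psi_N$. At real points its components are $e_k(x)$ and $\frac12\int\sgn(x'-x)e_k(x')\,dx'$.

Since $k$ is a half-integer, the last expression equals $ie_k(x)/k$, in agreement with (\ref{chi}). If $f$ depends only on the imaginary part, then $\mathsf A_{jk}[f]=0$ unless $j=-k$, and
\[
\mathsf A_{-k,k}[f]=\frac{4\pi i}k\Big(f(0)^2+2k\int_0^\infty f(y)\Psi_N(y)\sinh(2ky)\,dy\Big).
\]
By (\ref{sinh}), $\mathsf A_{-k,k}[1]=4\pi i/(k\Phi_N(k))$. This gives both the finite version of (\ref{K1}) and (\ref{Yk}). Parts (i) of Propositions \ref{P1} and \ref{P2} are now proved.

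Next let $N/(2\nu_c)\to\tau_c\in(0,1]$, and put $\theta=2z/N$ and $k=Nu/2$. The variable $N\eta_N/2$ has the form (\ref{eta}) with parameters $N/(2\nu_c)$. Its density and tail therefore converge uniformly to $\psi$ and $\Psi$. The change of variables contributes $2/N$ for each real point and $(2/N)^2$ for each complex point. For $\beta=1$ we absorb these factors into the first component of $\chi$ at real points, and into both components at complex points.

The kernels then become Riemann sums, which converge uniformly on bounded sets to (\ref{K2}) and (\ref{K1}). For the entry containing $1/u$, combine the terms $\pm u$ first. Hadamard's inequality bounds $R_n$ by $\mathrm{const}^n\,n^{n/2}$ on a bounded set, so the inclusion--exclusion series for the configuration densities in that set converge as well. Hence the rescaled roots converge in law to a simple point process with the limiting kernel, along even $N$ if $\beta=1$. We call this process $\mathcal Z_\tau$.

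\subsection{Passage to the Heidelberg model}

Call a pair $(A,B)$ of $2M\times2M$ matrices \emph{admissible} if $\det(A+BX)$ does not vanish identically in the complex matrix $X$. For $\beta=1$ we require $A,B$ real and restrict $X$ to symmetric matrices. Let $v_n$ be independent standard Gaussian vectors in $\mathbb R^{2M}$ ($\beta=1$) or $\mathbb C^{2M}$ ($\beta=2$), independent of the $x_n$. The next lemma is proved in Appendix B.

\begin{lemma}\label{L3}
Let the $x_n$ satisfy (H1) and (H2), and let
\[
X_N(z)=\sum_n\frac{v_nv_n^\dagger}{z-x_n}-\kappa+o(1).
\]
Here $o(1)$ is holomorphic on any fixed disc for large $N$, and tends to zero uniformly there in probability. Let $(A_N,B_N)$ converge in probability to a fixed admissible pair $(A,B)$. Then the zeros of $\prod_n(z-x_n)\det(A_N+B_NX_N(z))$ converge in law to a process $\mathcal Z(A,B)$ that depends only on $A$, $B$ and $\beta$.
\end{lemma}

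It remains to identify the limit. For a pair of square matrices $g_\pm$ put $\Sigma_\pm=g_\pm g_\pm^\dagger$, and assume $\Sigma_++\Sigma_->0$. The \emph{type} of the pair is the spectrum of $(\Sigma_++\Sigma_-)^{-1}(\Sigma_+-\Sigma_-)$. The type of $(A,B)$ is that of $G_\pm=A\pm iB$. For $\beta=1$ all pairs are taken to satisfy $g_-=\bar g_+$.

\begin{lemma}\label{L4}
If $(A,B)$ is admissible and has type $\{\pm\tau_c\}$ with $\tau_c\in(0,1]$, then $\mathcal Z(A,B)=\mathcal Z_\tau$ in law.
\end{lemma}

\noindent\emph{Proof. Step 1: only the type matters.} Let $\cU$ be an $N\times N$ COE or CUE matrix. We claim that the law of the roots of $\det(g_-\cU-\zeta g_+)$ depends only on the type of $g_\pm$.

Multiplying both matrices on the left by an invertible $\Omega$, real for $\beta=1$, we may arrange $\Sigma_\pm=1\pm\hat\tau$. The matrix $\hat\tau$ is Hermitian, and purely imaginary for $\beta=1$. Two such matrices with equal spectra are unitarily similar, and orthogonally similar for $\beta=1$. Also, $\Sigma_\pm$ determines $g_\pm$ up to a unitary factor on the right. So pairs of equal type are related by $g_\pm\mapsto\Omega g_\pm u_\pm$ with $u_\pm$ unitary, and $u_-=\bar u_+$ for $\beta=1$. The claim follows because $u_-\cU u_+^{-1}$ has the law of $\cU$.

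\emph{Step 2: finite rank.} Extend $G_\pm$ by an identity block to $N\times N$ matrices $\hat G_\pm$. Let $e^{i\varphi_n}$, $\varphi_n\in[-\pi,\pi)$, be the eigenvalues of $\cU$, and let $o_n$ consist of the first $2M$ components of the corresponding eigenvector. Sylvester's determinant identity and the formula $(e^{i\varphi}+\zeta)/(e^{i\varphi}-\zeta)=i\cot\frac12(\theta-\varphi)$ give
\begin{equation}\label{cot}
\det(\hat G_-\cU-\zeta\hat G_+)=\det(\cU-\zeta)\,\det\Big(A+B\sum_no_no_n^\dagger\cot\frac{\theta-\varphi_n}2\Big).
\end{equation}
The eigenvectors are Haar orthogonal or unitary, and independent of the eigenvalues. So we may take $o_n=\Gamma^{-1/2}v_n/\sqrt N$, where $\Gamma=N^{-1}\sum v_nv_n^\dagger\to1$. The factors $\Gamma^{-1/2}$ can be absorbed into $A$ and $B$.

Put $\theta=2z/N$ and $\varphi_n=2x_n/N$. These $x_n$ satisfy (H1) and (H2) with $\kappa=0$ (Appendix B). Moreover,
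\[
\frac1N\cot\frac{z-x_n}N=\frac1{z-x_n}+\frac1N\,f_0\Big(\frac zN-\frac{\varphi_n}2\Big),
\]
where $f_0(w)=\cot w-1/w$ is odd and analytic for $|w|<\pi$. The $\varphi_n$ become equidistributed, so by the law of large numbers the terms with $f_0$ contribute $o(1)$. By Lemma \ref{L3}, the rescaled roots of (\ref{cot}) converge to $\mathcal Z(A,B)$. This remains true if $(A,B)$ is replaced in (\ref{cot}) by pairs converging to it in probability. By Step 1, $\mathcal Z(A,B)$ depends only on the type.

\emph{Step 3: a solvable representative.} Take $\nu_c=N/(2\tau_c)+1/2$, and let $g_-$ be as in example (b) of Sec.~\ref{red}. Let $g_+$ be an independent copy ($\beta=2$) or the conjugate ($\beta=1$). By right invariance, the roots of $\det(g_--\zeta g_+)$ have the law of those of $\det(g_-\cU-\zeta g_+)$ with $\cU$ independent. By Sec.~\ref{corr} they converge to $\mathcal Z_\tau$.

Moving unitary factors to the right, we can write $g_-$ as $\prod_c(1-(1-s_c)w_cw_c^\dagger)$ times a unitary matrix, with independent uniform unit vectors $w_c$. These $M$ vectors and the $M$ vectors belonging to $g_+$ are asymptotically orthonormal. Also $s_c^2\to(1-\tau_c)/(1+\tau_c)$ in probability. So the type of $g_\pm$ consists of $N-2M$ zeros and $2M$ numbers converging to $\pm\lim(1-s_c^2)/(1+s_c^2)=\pm\tau_c$.

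Represent these $2M$ numbers by $G_\pm=(1\pm\hat\tau_N)^{1/2}$. Here $\hat\tau_N$ is diagonal for $\beta=2$, and a direct sum of multiples of the Pauli matrix $\sigma_2$ for $\beta=1$. The corresponding pairs $(A_N,B_N)$ converge in probability to a pair $(A_0,B_0)$ of type $\{\pm\tau_c\}$. It is admissible because $A_0>0$. By Steps 1 and 2, the same roots converge to $\mathcal Z(A_0,B_0)=\mathcal Z(A,B)$. \hfill$\square$

\medskip
We can now prove parts (ii). Expanding (\ref{K}) in the eigenvectors of $H$ gives
\[
K(E)=\pi\rho\,C^{1/2}\big(\kappa+X_N(z)\big)C^{1/2},
\]
with $X_N$ as in Lemma \ref{L3} and no error term. Let $P_a$ and $P_b$ be orthonormal bases of the spans of the first and last $M$ columns of $C^{1/2}$. Let $P_\perp$ complete $P_b$ to an orthonormal basis. Then $\det K_{ab}$ is a non-zero constant times $\det(A+BX_N)$, where
\[
A=\begin{pmatrix}\kappa P_a^\dagger\\ P_\perp^\dagger\end{pmatrix},\qquad B=\begin{pmatrix}P_a^\dagger\\0\end{pmatrix}.
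\]
To see this, multiply $A+BX_N$ on the right by $(P_b,P_\perp)$. The pair is admissible because $(P_a,P_b)$ is invertible.

The singular values of $P_a^\dagger P_b$ are the $\mu_c$, so those of $P_a^\dagger P_\perp$ are $\sqrt{1-\mu_c^2}$. Hence the matrices $G_\pm G_\pm^\dagger$ split simultaneously into the blocks
\[
\begin{pmatrix}1+\kappa^2&(\kappa\pm i)\sqrt{1-\mu_c^2}\\(\kappa\mp i)\sqrt{1-\mu_c^2}&1\end{pmatrix}.
\]
The type solves $\tau^2(1+\kappa^2)=(1-\mu_c^2)(1+\kappa^2\tau^2)$, which gives (\ref{tau}). By Lemmas \ref{L3} and \ref{L4}, the transmission zeros converge to $\mathcal Z_\tau$.

For $\beta=1$ the limit is simple and the zeros are symmetric under conjugation. In a coupling with almost sure convergence, a small disc centred at a real limit point eventually contains exactly one zero, which must be real. So the real and non-real zeros converge separately. This completes the proofs of Propositions \ref{P1} and \ref{P2}.

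\subsection{Derivation of Proposition \ref{P3}}

The kernel (\ref{K1}) is bounded on horizontal strips and tends to zero as $|\Re(z-z')|\to\infty$. This follows from the Riemann--Lebesgue lemma and, for the entry containing $\mathcal E$, from Dirichlet's integral and $\Phi(0)=1$. Consider the number of real points of $\mathcal Z_\tau$ in a window of length $\ell$, or the number of its complex points of bounded height above such a window. Each has variance $o(\ell^2)$ and obeys the law of large numbers.

Put $p(\lambda)=\int_0^1\Phi_\lambda(u)\,du$. Let $N_{\mathbb R}$ be the number of real zeros, and let $n_N(\lambda,\ell)$ count those in $(\lambda,\lambda+\ell/N)$. Then $N_{\mathbb R}/N\ge\int_{-2}^2\ell^{-1}n_N(\lambda,\ell)\,d\lambda$, and so
\[
\Big\langle\Big(\int_{-2}^2\rho p\,d\lambda-\frac{N_{\mathbb R}}N\Big)_+\Big\rangle
\le\int_{-2}^2\Big\langle\Big(\rho p-\frac{n_N(\lambda,\ell)}\ell\Big)_+\Big\rangle\,d\lambda .
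\]
Let $N\to\infty$ and then $\ell\to\infty$. The right side tends to zero by Proposition \ref{P2}(ii) and bounded convergence.

Apply the same argument to the non-real zeros of bounded rescaled height, and then let the bound grow. By (\ref{sinh}), their number divided by $N$ is asymptotically at least $\int\rho(1-p)\,d\lambda$ in probability. The two lower bounds add up to one, and there are $N-M$ zeros in total. Both bounds are therefore limits. If $C_{ab}=0$, then every $\tau_c$ equals one. \hfill$\square$

\section{Appendices}

\subsection{Appendix A}

We prove (\ref{two}). Let $h=U\operatorname{diag}(s_1,s_2)V$ with $U,V$ independent Haar matrices in $U(2)$, and write $\det h=s_1s_2e^{ix}$. Expanding the determinant gives
\[
\det(h-\zeta\bar h)=s_1s_2\,\big(e^{ix}-2t\zeta+e^{-ix}\zeta^2\big),\qquad t=\frac{\Tr(\sigma_2h\sigma_2h^\dagger)}{2s_1s_2}.
\]
So the roots are $\theta=x\pm\arccos t$. Multiplying $h$ by a phase shifts $x$ and fixes $t$. Hence $x$ is uniform and independent of $t$.

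Write $U^\dagger\sigma_2U=n\cdot\sigma$ and $V\sigma_2V^\dagger=n'\cdot\sigma$, where $n,n'$ are independent and uniform on the unit sphere in $\mathbb R^3$. With $\phi_0=|\log(s_1/s_2)|$,
\[
t=n_1n_1'+n_2n_2'+n_3n_3'\cosh\phi_0 .
\]
Given $n'$, the variable $t$ is uniform on $[-\cosh\phi,\cosh\phi]$, where $\sinh\phi=n_3'\sinh\phi_0$. If $\phi_0=0$, this is already (\ref{two}). Otherwise $\phi$ has density $\cosh\phi/(2\sinh\phi_0)$ on $[-\phi_0,\phi_0]$, and the density of $t$ is
\[
\frac1{4\sinh\phi_0}\int_{-\phi_0}^{\phi_0}\mathbf 1\{\cosh\phi>|t|\}\,d\phi .
\]
On the other hand, $r_1^2$ is the squared norm of the first column of $h$. It is uniform between $s_1^2$ and $s_2^2$, and $r_1r_2=s_1s_2$. So $\log(r_1/r_2)$ has density $e^{\phi}/(2\sinh\phi_0)$ on $[-\phi_0,\phi_0]$. Substituting this in (\ref{two}) gives the same integral.

\subsection{Appendix B}

\emph{The hypotheses for the classical ensembles.} For the Gaussian and circular ensembles (H1) is classical \cite{For}. Let $d(x)$ be the number of the $x_n$ between $0$ and $x$, minus the number predicted by the semicircle or uniform law. Najnudel and Vir\'ag \cite{NV} prove that $\langle d(x)^2\rangle\le\mathrm{const}\cdot\log(2+|x|)$, uniformly in $N$. Integrating by parts, the mean distance of $m_N(iY)$ from its predicted value is at most
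\[
\int\frac{\langle|d(x)|\rangle}{x^2+Y^2}\,dx=O\big(Y^{-1}\sqrt{\log Y}\big).
\]
The predicted value tends to $\kappa-i$ as $N\to\infty$, with $\kappa=0$ in the circular case. This gives (H2).

\medskip\noindent\emph{Proof of Lemma \ref{L3}.} The truncation below is in the spirit of \cite{AW}. Fix $R>1$. Write $X_N=X_N^<+X_N^>$, where $X_N^<$ is the sum over $|x_n|<R$. Then $X_N^>$ is holomorphic in $|z|<R$. For $Y>0$ and $R'\ge4R$, approximate it by
\[
\tilde X_N(z)=\sum_{R\le|x_n|<R'}\frac{v_nv_n^\dagger}{z-x_n}-\sum_{|x_n|<R'}\frac1{iY-x_n}-i .
\]
The difference $X_N^>-\tilde X_N$ equals
\[
\sum_{|x_n|\ge R'}\frac{v_nv_n^\dagger-1}{z-x_n}
+\sum_{|x_n|\ge R'}\Big(\frac1{z-x_n}-\frac1{iY-x_n}\Big)+\big(m_N(iY)-\kappa+i\big)+o(1).
\]
Let $\varsigma=\sum_{|x_n|\ge R'}x_n^{-2}$, which is at most $2|m_N(iR')|/R'$. Given the $x_n$, the first sum has mean square $O(\varsigma)$ on $|z|=2R$. By Cauchy's formula so does its supremum over $|z|\le R$. The second sum is $O((R+Y)\varsigma)$. By (H2), choosing first $Y$ and then $R'$ large makes the difference arbitrarily small in probability for all large $N$.

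For fixed $Y$ and $R'$, (H1) shows that $\tilde X_N$ and the list $(x_n,v_n)_{|x_n|<R}$ converge jointly in law, to a limit determined by the sine process. The joint laws of $X_N^>$ and this list therefore form a Cauchy sequence in the Prokhorov metric. Their limit does not depend on the ensemble or on $\kappa$. Conditionally on the positions and on $X^>$, the listed $v_n$ are still independent standard Gaussians in the limit.

In $|z|<R$ the zeros in question are those of
\[
f_N(z)=\prod_{|x_n|<R}(z-x_n)\,\det\big(A_N+B_N(X_N^<+X_N^>)\big).
\]
Each residue has rank one. So $f_N$ is a polynomial in $z$, in the listed $x_n,v_n,\bar v_n$, and in the entries of $A_N,B_N,X_N^>$. It therefore converges in law, locally uniformly, to a holomorphic function $f$.

Suppose that at least $2M$ points lie in $(-R,R)$. Let the $v_n$ be complex for $\beta=1$, and treat $v_n,\bar v_n$ as independent variables for $\beta=2$. Then $X^<(i)$ ranges over all symmetric matrices, or all matrices, respectively. By admissibility $f(i)$ is a non-zero polynomial in the Gaussian vectors, so $f\not\equiv0$ almost surely on this event. By Hurwitz's theorem the zeros depend continuously on the function at every such $f$. The probability of the event tends to one as $R\to\infty$, which proves the lemma. \hfill$\square$

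\end{document}
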